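# A Short Proof of Convergence for Zeroth-Order Momentum Methods in Nonsmooth Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved a convergence theorem for momentum with biased gradient estimates and adaptive stepsizes, and applied it to policy optimization from preferences. We give a simpler proof, with the same hypotheses, algorithm and output rule. The existing argument expands the momentum as a geometric average of all past gradients and then bounds the spread of that average. We instead solve the momentum recursion for the gradient and sum over an interval, where it telescopes. Intervals of fixed duration give the theorem. Intervals of bounded path length give Goldstein stationarity directly, and improve the iteration bound for the same two algorithms from $O(d\delta^{-1}\epsilon^{-7/2})$ to $O(d\delta^{-1}\epsilon^{-3})$.

## 1 Introduction

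A policy can be trained from human preferences without a reward model. One perturbs its parameters, asks which perturbed policy behaves better, and turns the answers into a gradient estimate (Zhang & Ying, 2025). Anonymous (2026), called the *source paper* below, combines such estimates with momentum and allows a nonsmooth objective. Its main result is a common momentum theorem (its Theorem 2). From this it derives rates for two methods, ZOPGM and ZOPGAM, and a Goldstein-stationarity guarantee (its Theorem 5).

That proof has two parts. A short energy estimate shows that the momentum is small on average. A longer argument then converts small momentum into stationarity, using a geometric distribution on the entire past. The conversion requires a discounted noise process and a weighted triple sum of displacements. Related analyses use the same distribution together with a regret bound (Zhang & Cutkosky, 2024; Ahn et al., 2025; Liu, 2026). This raises a question:

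> **Can stationarity be read off the momentum recursion without unrolling it?**

### 1.1 Contributions

It can. With $q=1-\beta$, the recursion $m_t=qm_{t-1}+\beta\widehat g_t$ says that $\widehat g_t=m_t+\frac q\beta(m_t-m_{t-1})$. Hence

$$\sum_{t=a}^b\widehat g_t=\sum_{t=a}^b m_t+\frac q\beta\,(m_b-m_{a-1}).\tag{1}$$

Where the momentum is small, the gradients nearly cancel and the iterates barely move. These are the two properties that stationarity requires.

- **A simpler proof of the momentum theorem.** We apply (1) to windows of $\lfloor1/\beta\rfloor$ steps. This replaces the whole conversion argument. We keep the energy estimate and reprove it. Appendix C contains the complete proof and uses no outside result.
- **A direct treatment of adaptive stepsizes.** Our statement needs a lower bound on the stepsizes only on an event. ZOPGAM therefore needs no virtual run or coupling.
- **A direct and sharper Goldstein bound.** We apply (1) to pieces of the trajectory of bounded length. This bypasses expected stationarity and removes the factor $\epsilon^{-1/2}$ discussed in Remark 2 of the source paper.

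Theorems 1, 2 and 5 carry the numbers of their counterparts in the source paper.

**Notation.** Norms are Euclidean, $\mathbb B^d$ and $\mathbb S^{d-1}$ are the unit ball and sphere, and $(u)_+=\max\{u,0\}$. The letter $C$ stands for universal constants, which may differ between occurrences.

## 2 Preliminaries

**Policies and preference feedback.** A parameter $x\in\mathbb R^d$ determines a law $\mathbb P_x$ on trajectories. Each trajectory $\tau$ has an unobserved return $r(\tau)$. We minimize $F=-J$, where $J(x)=\mathbb E_{\tau\sim\mathbb P_x}r(\tau)$. Given a pair $(\tau^+,\tau^-)$, each query returns an independent Bernoulli label with mean $\sigma(r(\tau^+)-r(\tau^-))$, for a known link $\sigma$.

**Stationarity.** For a Lipschitz function $h$, the Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$ (Goldstein, 1977). For a continuously differentiable Lipschitz function $f$ and $\mu>0$, expected stationarity is measured by

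$$S^f_\mu(x)^2=\inf_X\Big\{\|\mathbb E\nabla f(X)\|^2+\mu\,\mathbb E\|X-x\|^2\Big\},$$

where $X$ ranges over square-integrable random vectors. Taking $X=x$ shows that $S_\mu^f(x)\le\|\nabla f(x)\|$.

**Smoothing.** For $G$-Lipschitz $F$ and $\nu>0$, put $f(x)=\mathbb E_{V\sim\mathrm{Unif}(\mathbb B^d)}F(x+\nu V)$. We use three standard facts, which the source paper also takes from the literature.

1. The function $f$ is $G$-Lipschitz and $\nabla f$ is $\rho$-Lipschitz, with $\rho=C\sqrt d\,G/\nu$ (Yousefian et al., 2012). In particular,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\rho2\|y-x\|^2.\tag{2}$$
2. For $U\sim\mathrm{Unif}(\mathbb S^{d-1})$, we have $\nabla f(x)=\frac d{2\nu}\mathbb E[(F(x+\nu U)-F(x-\nu U))U]$ (Shamir, 2017).
3. For every $\delta>0$, we have $\partial_\delta f(x)\subseteq\partial_{\delta+\nu}F(x)$ (Kornowski & Shamir, 2024, Lemma 4).

## 3 Algorithm

We recall the methods of the source paper. At a point $x$, draw $U\sim\mathrm{Unif}(\mathbb S^{d-1})$ and then $N$ independent pairs $\tau_n^\pm\sim\mathbb P_{x\pm\nu U}$. Let $\widehat p_n$ be the mean of $M$ labels for pair $n$. With returns in $[0,H]$ and $I_\sigma=[\sigma(-H),\sigma(H)]$, the estimate is

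$$\widehat g=-\frac d{2\nu}\Big(\frac1N\sum_{n=1}^NY_n\Big)U,\qquad Y_n=\sigma^{-1}\big(\mathrm{clip}_{I_\sigma}(\widehat p_n)\big).$$

Start from a fixed $x_1$ and $m_0=0$. For $t=1,\dots,T$, compute a fresh estimate $\widehat g_t$ at $x_t$ and set

$$m_t=qm_{t-1}+\beta\widehat g_t,\qquad x_{t+1}=x_t-\gamma_tm_t,\qquad q=1-\beta.\tag{3}$$

The output is $x_s$, where $s\in\{1,\dots,T\}$ is independent of the run and $\mathbb P(s=t)\propto(1-q^t)^2$.

**ZOPGM** takes $\gamma_t=\eta$. **ZOPGAM** takes $v_0=0$ and

$$v_t=(1-\beta_2)v_{t-1}+\beta_2\|\widehat g_t\|^2,\qquad \widehat v_t=\max_{j\le t}v_j,\qquad\gamma_t=\frac{\eta}{\sqrt{\widehat v_t}+R}.$$

## 4 Theoretical framework and complexity

We state the oracle bounds first, then the momentum theorem, and then the Goldstein guarantee. The preference model satisfies the three assumptions of the source paper.

**Assumption 1.** $J$ is $G$-Lipschitz.

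**Assumption 2.** All returns lie in $[0,H]$.

**Assumption 3.** $\sigma$ is an increasing bijection from $[-H,H]$ onto $I_\sigma$, with an $L_\sigma$-Lipschitz inverse.

### 4.1 Preference-oracle accuracy

**Theorem 1.** *Let Assumptions 1–3 hold. For a sufficiently large $C$, set*

$$B=\frac{L_\sigma\sqrt d}{8\nu\sqrt M},\qquad Q^2=C\Big(dG^2+\frac{d^2H^2}{\nu^2N}+\frac{d^2L_\sigma^2}{\nu^2M}\Big).$$

*There is a universal $C_0$ such that, at every $x$,*

$$\|\mathbb E\widehat g-\nabla f(x)\|\le B,\qquad\mathbb E\|\widehat g\|^2\le Q^2,\qquad\mathbb E\exp\Big(\frac{\|\widehat g\|^2}{C_0Q^2}\Big)\le2.$$

Appendix B gives the proof. It is needed only for the applications to preferences.

### 4.2 Momentum and adaptive updates

The momentum theorem concerns an arbitrary estimator. Let $\mathcal F_t$ be the history before $\widehat g_t$ is drawn, including all earlier estimates and stepsizes. The stepsize $\gamma_t$ may depend on $\widehat g_t$. We assume:

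- **(H1)** $f$ is continuously differentiable, Lipschitz and satisfies (2), and $\Delta=f(x_1)-\inf f<\infty$.
- **(H2)** $\|\mathbb E[\widehat g_t\mid\mathcal F_t]-\nabla f(x_t)\|\le B$ and $\mathbb E[\|\widehat g_t\|^2\mid\mathcal F_t]\le Q^2$.
- **(H3)** $0<\beta\le1$, $\beta T\ge2$, and $0<\gamma_T\le\dots\le\gamma_1\le\gamma_{\max}$, where $\gamma_{\max}$ is deterministic and $\rho\gamma_{\max}\le\frac12$.

Fix a number $\gamma_{\min}\in(0,\gamma_{\max}]$ and write

$$\mathcal E=\{\gamma_T\ge\gamma_{\min}\},\qquad\kappa=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad\lambda=\frac{\gamma_{\max}}\beta,\qquad A=\frac\Delta{\gamma_{\max}T}+B^2+\beta Q^2.$$

**Theorem 2.** *Under (H1)–(H3), for every $\mu>0$ the output of (3) satisfies*

$$\mathbb E\big[S^f_\mu(x_s)^2\,\mathbf 1_{\mathcal E}\big]\le(320\kappa+16\mu\lambda^2)A.\tag{4}$$

*In particular, if $\gamma_T\ge\gamma_{\min}$ almost surely, then*

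$$\mathbb ES^f_\mu(x_s)^2\le320\Big(1+\frac{\mu\gamma_{\max}^2}{\beta^2}\Big)\Big(\frac\Delta{\gamma_{\min}T}+\frac{\gamma_{\max}}{\gamma_{\min}}(B^2+\beta Q^2)\Big).\tag{5}$$

Inequality (5) is the source paper's theorem, with an explicit constant. The proof is in Appendix C.

The source paper's parameter choices for the two methods can be written together. Put $R^2=(4+\log2)C_0Q^2$. Let $\Lambda=\sqrt d$ for ZOPGM and $\Lambda=R$ for ZOPGAM, and take

$$\beta=\frac{\mu^{1/4}}{\Lambda\sqrt T},\qquad\gamma_{\max}=\frac1{\mu^{1/4}\Lambda\sqrt T},\qquad\beta_2=\frac{\log T}T.\tag{6}$$

The base stepsize is $\eta=\gamma_{\max}$ for ZOPGM and $\eta=R\gamma_{\max}$ for ZOPGAM.

**Corollary 3 (ZOPGM and ZOPGAM).** *Let Assumptions 1–3 hold, and suppose that (6) gives $\beta\le1$, $\beta T\ge2$ and $\rho\gamma_{\max}\le\frac12$. Then*

$$\mathbb ES_\mu^f(x_s)^2\le C\Big[\frac{\Lambda\mu^{1/4}}{\sqrt T}\Big(\Delta+\frac{Q^2}{\Lambda^2}\Big)+B^2\Big]+G^2T^{-3}.$$

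*The last term is absent for ZOPGM.*

Since $Q^2/R^2$ is a universal constant, this contains Corollaries 3 and 4 of the source paper. The proof is in Appendix D. For $0<\epsilon\le G$, the budgets

$$N=\Big\lceil C\frac{dH^2}{\nu^2G^2}\Big\rceil,\qquad M=\Big\lceil C\frac{dL_\sigma^2}{\nu^2\epsilon^2}\Big\rceil\tag{7}$$

give $Q^2=\Theta(dG^2)$ and $B^2\le\epsilon^2/(64C)$. The leading term in the iteration count is then $O(d\sqrt\mu\,\epsilon^{-4})$.

### 4.3 Goldstein stationarity and total complexity

A second choice of intervals in (1) bounds the Goldstein measure without using Theorem 2.

**Proposition 4.** *Under (H1)–(H3), for every $\delta>0$,*

$$\mathbb E\big[\operatorname{dist}(0,\partial_\delta f(x_s))\,\mathbf 1_{\mathcal E}\big]\le16\sqrt{\kappa A}+\frac{20\lambda A}\delta.$$

**Theorem 5.** *Let Assumptions 1–3 hold, and let $\delta>0$, $0<\epsilon\le G$ and $\nu=\delta/2$. Choose any $\mu\ge\epsilon^2/\delta^2$. Run either method with (6), (7) and*

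$$T\ge C\Big[2+\frac{\sqrt\mu}{\epsilon^4}\big(d(\Delta+G^2)^2+R^2(\Delta+1)^2\big)+\frac{d+R^2}{\sqrt\mu}+\Big(\frac{\rho^2}{\sqrt\mu}+\sqrt\mu\Big)\Big(\frac1d+\frac1{R^2}\Big)+\Big(\frac G\epsilon\Big)^{2/3}\Big],\tag{8}$$

*where the constants in (7) and (8) are sufficiently large. Then*

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(x_s))\le\epsilon.$$

*For $\delta,\epsilon\le1$ and fixed $G,H,L_\sigma$, the least such $T$ gives these costs:*

| Choice of $\mu$ | Updates $T$ | Trajectories $2NT$ | Labels $NMT$ |
|---|---|---|---|
| $4G\epsilon/\delta^2$ | $O(d\delta^{-1}\epsilon^{-7/2})$ | $O(d^2\delta^{-3}\epsilon^{-7/2})$ | $O(d^3\delta^{-5}\epsilon^{-11/2})$ |
| $\epsilon^2/\delta^2$ | $O(d\delta^{-1}\epsilon^{-3})$ | $O(d^2\delta^{-3}\epsilon^{-3})$ | $O(d^3\delta^{-5}\epsilon^{-5})$ |

Condition (8) is the source paper's horizon, so the first row is its Theorem 5. The second row changes only the tuning. Its update count matches that of Kornowski & Shamir (2024), without clipped updates, momentum resets or iterate averaging. Appendix E proves both results.

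## 5 Comparisons

The only earlier proof of Theorem 2 that we know is the source paper's. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs.**

| Task | Source paper | This paper |
|---|---|---|
| Bound the momentum | Energy estimate | The same estimate |
| Choose the points to average | Geometric law on the whole past, normalized at each time | Uniform law on one window |
| Bound the averaged gradient | Unrolled recursion with discounted noise | Identity (1) with an unweighted noise sum |
| Bound the distances | Weighted triple sum, regrouped and evaluated through $\sum k^2q^k$ | Path length of the window |
| Treat ZOPGAM | Tail bound, capped virtual run and coupling | Tail bound |
| Reach Goldstein stationarity | Theorem 2 and a transfer lemma that loses $\epsilon^{-1/2}$ | Identity (1) on pieces of bounded length |

Proofs by online-to-nonconvex conversion introduce an online learner, comparators and a regret bound, and they concern modified algorithms. The analysis of Mai & Johansson (2020) needs a second Lyapunov function built from the Moreau envelope, and it bounds a different measure. Our proof uses none of these objects.

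## 6 Conclusion

Once the momentum is known to be small on average, one telescoping identity gives both notions of stationarity. Cutting the run by time proves the common momentum theorem. Cutting it by distance proves the Goldstein guarantee at a better rate.

## A Related work

**Optimization from preferences.** The estimation scheme originates with Zhang & Ying (2025). The algorithms and statements reproved here belong to Anonymous (2026). Our Appendix B and the tail bound in Appendix D condense arguments from that paper. Chayti et al. (2026) obtain smaller query counts in a different model, where objective values are compared directly and the inverse link is analytic. We do not claim that our label counts are optimal.

**Nonsmooth optimization.** Cutkosky et al. (2023) and Kornowski & Shamir (2024) certify stationarity by uniform averages over blocks. They keep blocks small by constraining every step. Zhang & Cutkosky (2024) introduce a distance-penalized criterion and use geometric averages with randomly scaled steps. Ji & Yuan (2026) remove the auxiliary randomization under weak convexity. Our blocks occur only in the analysis. The random offset in Appendix E is a version of the classical shifting technique (Hochbaum & Maass, 1985).

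**Momentum methods.** Lemma 6 is the energy estimate of the source paper. An earlier form, for unbiased estimates and constant stepsizes, is Lemma 3.1 of Mai & Johansson (2020). The algebra in (1) is also familiar, since it underlies the usual auxiliary sequence for the heavy-ball method (Ghadimi et al., 2015). Qiu et al. (2024) study momentum over time windows, and Romano et al. (2026) study its time-averaged gradients. Our contribution is to use (1), on the two families of intervals below, as the entire passage from the energy estimate to nonsmooth stationarity.

## B Preference-oracle bounds

We use the norm $\|Z\|_{\psi_2}=\inf\{u>0:\mathbb Ee^{Z^2/u^2}\le2\}$ and two textbook facts (Vershynin, 2018, Theorem 5.1.4 and Proposition 2.6.1):

- A centered $L$-Lipschitz function of $U\sim\mathrm{Unif}(\mathbb S^{d-1})$ has norm at most $CL/\sqrt d$.
- The centered average of $N$ independent variables in $[-H,H]$ has norm at most $CH/\sqrt N$.

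*Proof of Theorem 1.* Let $Z_n=r(\tau_n^+)-r(\tau_n^-)$ and $p_n=\sigma(Z_n)$. The map $\sigma^{-1}\circ\mathrm{clip}_{I_\sigma}$ is nondecreasing and $L_\sigma$-Lipschitz, and it sends $p_n$ to $Z_n$. Thus

$$-L_\sigma(p_n-\widehat p_n)_+\le Y_n-Z_n\le L_\sigma(\widehat p_n-p_n)_+.$$

Given the pair, $\widehat p_n-p_n$ is centered with variance at most $1/(4M)$. Its positive and negative parts therefore each have mean at most $1/(4\sqrt M)$. It follows that

$$\frac1N\sum_nY_n=D(U)+e(U)+V,\qquad|e(U)|\le\frac{L_\sigma}{4\sqrt M},$$

where $D(U)=J(x+\nu U)-J(x-\nu U)$, $e(U)=\mathbb E[Y_1-Z_1\mid U]$, and $V$ is the average of the $Y_n$ centered conditionally on $U$.

By smoothing fact 2, $\mathbb E\widehat g-\nabla f(x)=-\frac d{2\nu}\mathbb E[e(U)U]$. Every unit vector $w$ satisfies $\mathbb E|\langle U,w\rangle|\le d^{-1/2}$, so this bias has norm at most $B$.

The function $D$ is odd, hence centered, and is $2\nu G$-Lipschitz. Apply the first textbook fact to $D$, and the second to $V$ conditionally on $U$. The triangle inequality gives

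$$\big\|\,\|\widehat g\|\,\big\|_{\psi_2}\le\frac{Cd}\nu\Big(\frac{\nu G}{\sqrt d}+\frac{L_\sigma}{\sqrt M}+\frac H{\sqrt N}\Big).$$

This proves the exponential-moment bound. The second-moment bound follows from $e^u\ge1+u$. ∎

## C Proof of the common momentum theorem

Assume (H1)–(H3). Put $\bar g_t=\mathbb E[\widehat g_t\mid\mathcal F_t]$, $\xi_t=\widehat g_t-\bar g_t$ and $\xi_I=\sum_{t\in I}\xi_t$. The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le Q^2$. By (1) and (H2), every interval $I=\{a,\dots,b\}\subseteq\{1,\dots,T\}$ satisfies, along each run,

$$\Big\|\sum_{j\in I}\nabla f(x_j)\Big\|\le\sum_{j\in I}\|m_j\|+\frac q\beta\big(\|m_{a-1}\|+\|m_b\|\big)+|I|B+\|\xi_I\|.\tag{9}$$

We need only one property of the output rule. Since $\sum_{t=1}^T(1-q^t)\ge T-1/\beta\ge T/2$, Cauchy–Schwarz gives $\sum_{t=1}^T(1-q^t)^2\ge T/4$. Hence

$$\mathbb P(s=t)\le4/T.\tag{10}$$

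**Lemma 6 (Energy).** *Let $w_t=1$ for $t<T$ and $w_T=1/\beta$. Then $W=\sum_{t=1}^Tw_t\gamma_t\|m_t\|^2$ satisfies $\mathbb EW\le2\gamma_{\max}TA$.*

*Proof.* Set $x_0=x_1$, $\gamma_0=\gamma_{\max}$ and $e_t=\mathbb E[\gamma_t\|m_t\|^2]$. Apply (2) at $x_t$ with $y=x_{t-1}=x_t+\gamma_{t-1}m_{t-1}$. Using $\rho\gamma_{t-1}\le\frac12$ and $B\|m_{t-1}\|\le B^2+\frac14\|m_{t-1}\|^2$, we get

$$\gamma_{t-1}\langle\bar g_t,m_{t-1}\rangle\le f(x_{t-1})-f(x_t)+\tfrac12\gamma_{t-1}\|m_{t-1}\|^2+\gamma_{\max}B^2.$$

In $e_t$, bound $\gamma_t$ by $\gamma_{t-1}$, expand $\|qm_{t-1}+\beta\widehat g_t\|^2$, and condition on $\mathcal F_t$. Since $q^2+q\beta=q$,

$$\begin{aligned}e_t&\le q^2e_{t-1}+2q\beta\,\mathbb E[\gamma_{t-1}\langle\bar g_t,m_{t-1}\rangle]+\beta^2\gamma_{\max}Q^2\\&\le qe_{t-1}+2q\beta\,\mathbb E[f(x_{t-1})-f(x_t)]+\beta\gamma_{\max}(2B^2+\beta Q^2).\end{aligned}$$

Summing, with $e_0=0$, gives

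$$\beta\,\mathbb EW=\sum_{t=1}^T(e_t-qe_{t-1})\le2\beta\Delta+\beta\gamma_{\max}T(2B^2+\beta Q^2)\le2\beta\gamma_{\max}TA.\qquad∎$$

*Proof of Theorem 2.* Let $k=\lfloor1/\beta\rfloor$, so that $q/\beta\le k\le1/\beta$ and $1/k\le2\beta$. Call a set of $k$ consecutive integers in $\{1,\dots,T\}$ a *window*.

For $t$ in a window $I=\{a,\dots,b\}$, take $X=x_j$ with $j$ uniform on $I$ in the definition of $S_\mu^f(x_t)$. Then $\|X-x_t\|\le\sum_{j\in I}\gamma_j\|m_j\|$. Dividing (9) by $k$ and applying Cauchy–Schwarz gives

$$S_\mu^f(x_t)^2\le5\Big(\frac1k\sum_{j\in I}\|m_j\|^2+\|m_{a-1}\|^2+\|m_b\|^2+B^2+\frac{\|\xi_I\|^2}{k^2}\Big)+\mu k\gamma_{\max}\sum_{j\in I}\gamma_j\|m_j\|^2.$$

Since $2k\le T$, every $t$ is an endpoint of some window. So $\sum_tS_\mu^f(x_t)^2$ is at most twice the sum of the right side over all windows. Each index lies in at most $k$ windows, and $\sum_t\|m_t\|^2\le W/\gamma_{\min}$ on $\mathcal E$. Therefore

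$$\mathbf 1_{\mathcal E}\sum_{t=1}^TS_\mu^f(x_t)^2\le\Big(\frac{30}{\gamma_{\min}}+2\mu k^2\gamma_{\max}\Big)W+10\sum_I\Big(B^2+\frac{\|\xi_I\|^2}{k^2}\Big).$$

There are at most $T$ windows. Orthogonality of martingale differences gives $\mathbb E\|\xi_I\|^2/k^2\le Q^2/k\le2\beta Q^2$ for each of them. By Lemma 6, the right side has expectation at most $(60\kappa+4\mu\lambda^2+20)TA$. Now (10) and $\kappa\ge1$ give (4).

Finally, $320\kappa+16\mu\lambda^2\le320(1+\mu\lambda^2)\kappa$, which gives (5) when $\mathbb P(\mathcal E)=1$. ∎

## D Proofs for the two optimizers

*Proof of Corollary 3.* The smoothing facts and Assumption 2 give (H1), and Theorem 1 gives (H2). Both stepsize rules are nonincreasing and bounded by $\gamma_{\max}$, so (H3) holds. With $\gamma_{\min}=\gamma_{\max}/2$, the choices (6) give

$$\kappa=2,\qquad\lambda=\mu^{-1/2},\qquad A=\frac{\Lambda\mu^{1/4}}{\sqrt T}\Big(\Delta+\frac{Q^2}{\Lambda^2}\Big)+B^2.\tag{11}$$

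Since $S_\mu^f\le G$, inequality (4) yields $\mathbb ES_\mu^f(x_s)^2\le656A+G^2\,\mathbb P(\mathcal E^c)$. For ZOPGM, $\mathcal E^c$ is empty.

For ZOPGAM, $\mathcal E^c=\{\max_{t\le T}v_t>R^2\}$. Put $z_t=\mathbb E\exp\big(v_t/(\beta_2C_0Q^2)\big)$. Theorem 1, applied given $\mathcal F_t$, and Jensen's inequality give $z_t\le2z_{t-1}^{1-\beta_2}$. As $z_0=1$, induction gives $z_t\le2^{1/\beta_2}$. By Markov's inequality, a union bound and $(\log T)^2\le T$,

$$\mathbb P(\mathcal E^c)\le T\,2^{1/\beta_2}e^{-(4+\log2)/\beta_2}=Te^{-4T/\log T}\le T^{-3}.\tag{12}$$

This completes the proof. ∎

## E Goldstein stationarity and complexity

### E.1 Proof of Proposition 4

Let $\ell_t=\sum_{j<t}\gamma_j\|m_j\|$ be the length of the path from $x_1$ to $x_t$. Draw $\theta$ uniformly from $[0,1)$, independently of the run. Partition $\{1,\dots,T\}$ into *blocks*, the level sets of the nondecreasing map $t\mapsto\lfloor\theta+\ell_t/\delta\rfloor$. For $j<T$, let $c_j$ indicate that $j$ and $j+1$ lie in different blocks. Averaging over $\theta$ with the run fixed gives

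$$\mathbb E_\theta\,c_j\le\gamma_j\|m_j\|/\delta.\tag{13}$$

Iterates in one block are within distance $\delta$ of each other. The average gradient over a block thus belongs to $\partial_\delta f(x_t)$ for every $t$ in that block. Sum (9) over the blocks. Since $m_0=0$ and $1+q/\beta=w_T$,

$$\sum_{t=1}^T\operatorname{dist}(0,\partial_\delta f(x_t))\le\sum_{t=1}^Tw_t\|m_t\|+\frac2\beta\sum_{j<T}c_j\|m_j\|+TB+\sum_I\|\xi_I\|.$$

We bound the four terms in turn.

1. Since $\sum_tw_t\le3T/2$, Cauchy–Schwarz and Lemma 6 give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tw_t\|m_t\|\Big]\le\Big(\frac{3T}2\cdot\frac{\mathbb EW}{\gamma_{\min}}\Big)^{1/2}\le T\sqrt{3\kappa A}.$$

2. By (13), the second term has expectation at most $2\,\mathbb EW/(\beta\delta)\le4T\lambda A/\delta$.

3. The third term is at most $T\sqrt A$.

4. Fix $\theta$. For $i<j$, the event that $i$ and $j$ share a block is determined by $\ell_i$ and $\ell_j$, so it belongs to $\mathcal F_j$. The cross terms in $\sum_I\|\xi_I\|^2$ therefore have mean zero, and $\mathbb E\sum_I\|\xi_I\|^2\le TQ^2\le TA/\beta$.

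   The number of blocks is $1+\sum_jc_j$. By (13), Lemma 6 and $\ell_T^2\le T\gamma_{\max}W$, its expectation is at most $1+\gamma_{\max}T\sqrt{2A}/\delta$. Cauchy–Schwarz now gives
$$\mathbb E\sum_I\|\xi_I\|\le T\sqrt A\,\Big(\frac1{\beta T}+\frac{\lambda\sqrt{2A}}\delta\Big)^{1/2}\le T\Big(\sqrt A+\frac{\lambda A}\delta\Big),$$
where the last step uses $\beta T\ge1$ and $\sqrt{1+2u}\le1+u$.

The four bounds add up to at most $T(4\sqrt{\kappa A}+5\lambda A/\delta)$. Applying (10) finishes the proof. ∎

### E.2 Proof of Theorem 5

Under (6), the conditions $\beta\le1$, $\beta T\ge2$ and $\rho\gamma_{\max}\le\frac12$ read

$$T\ge\frac{\sqrt\mu}{\Lambda^2},\qquad T\ge\frac{4\Lambda^2}{\sqrt\mu},\qquad T\ge\frac{4\rho^2}{\Lambda^2\sqrt\mu}.$$

All three follow from (8), for either value of $\Lambda$.

By (7), $Q^2/\Lambda^2$ is at most $CG^2$ for ZOPGM, and it is a universal constant for ZOPGAM. With sufficiently large constants in (7) and (8), formula (11) therefore gives $A\le10^{-3}\epsilon^2$. The last term of (8), together with $\epsilon\le G$, gives $GT^{-3}\le\epsilon/8$. Also $\lambda=\mu^{-1/2}\le\delta/\epsilon$.

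On $\mathcal E$, use $\partial_{\delta/2}f(x)\subseteq\partial_\delta F(x)$ and Proposition 4 with radius $\delta/2$. Off $\mathcal E$, bound the distance by $G$ and use (12). This yields

$$\mathbb E\operatorname{dist}(0,\partial_\delta F(x_s))\le16\sqrt{2A}+\frac{40A}\epsilon+GT^{-3}\le(0.72+0.04+0.125)\,\epsilon<\epsilon.$$

For the costs, fix $G,H,L_\sigma$ and note that $\Delta\le H$, $R^2=\Theta(d)$ and $\rho^2=O(d/\delta^2)$. The right side of (8) is then

$$O\Big(1+\frac{d\sqrt\mu}{\epsilon^4}+\frac d{\sqrt\mu}+\frac1{\delta^2\sqrt\mu}+\frac{\sqrt\mu}d+\epsilon^{-2/3}\Big).$$

When $\delta,\epsilon\le1$ and $\sqrt\mu\ge\epsilon/\delta$, the second term dominates. Hence $T=O(d\sqrt\mu\,\epsilon^{-4})$, while (7) gives $N=O(d\delta^{-2})$ and $M=O(d\delta^{-2}\epsilon^{-2})$. Substituting the two values of $\mu$ gives the two rows of the table. ∎
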